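\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}

\title{Minimax Operator Norm Learning Rates for Conditional Distributions under General Test Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax risk of learning a conditional expectation operator that is only known to be bounded. The test functions may form any bounded class on an output space of finite metric dimension, their conditional expectations may range over any totally bounded symmetric convex class, and the error may be measured in the operator norm induced by any seminorm. The risk is the sum of the risk of scalar regression and an explicit modulus of continuity, which depends on the test class only through its Rademacher averages. Mixtures of two distributions are always nearly least favorable. As an application, we find the minimax rate of uniform Wasserstein convergence under the usual source condition for conditional mean embeddings with Sobolev kernels. We also prove that learning a linear operator in Gaussian noise, with the constraint and the loss given by two unrelated operator norms, is essentially as hard as its hardest rank-one subproblem.
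\end{abstract}

\section{INTRODUCTION}
A conditional distribution is mostly used through the operator $P:g\mapsto\E[g(Y)|X=\cdot]$. Conditional mean embeddings \citep{song} estimate this operator on a reproducing kernel Hilbert space (RKHS) of test functions $g$. \citet{talwai} proposed to assume only that $P$ is \emph{bounded} from this RKHS into a space of smooth functions, and to measure the error in operator norm. They recovered the exponents that \citet{fischer} had found for a scalar response, deduced uniform convergence rates, and asked for lower bounds. Lower bounds were later given by \citet{li} in Hilbert--Schmidt norms and by \citet{kostic} in operator norm. \citet{jin} placed a Sobolev scale on the output as well, and found that the Hilbert--Schmidt rate is the slower of an input rate and an output rate.

All of these results are Hilbertian. The functions one needs to integrate, however, often do not lie in a ball of an RKHS with bounded kernel. Maximizing over actions produces value functions that are merely Lipschitz, and generative models are judged by Wasserstein distances or by neural discriminators. For such classes even an unconditional distribution may not be learnable at the rate $n^{-1/2}$. Conditional rates have been derived case by case, for specific smoothness classes and discrepancies averaged over the covariate \citep{tang,park,kunkel}. These results do not say how the complexities of the input and the output combine in general, or when the scalar rates seen by \citet{talwai} persist.

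In this paper, we answer both questions for operator norms. Suppose that $P$ maps a test class $\G$ into a symmetric convex class $\F$, and that the loss is $\sup_{g\in\G}\|\hat Pg-Pg\|$. We show that, up to logarithmic factors, the minimax risk equals
\[
R_n+\max_{1\le k\le n}\sup\big\{\|f\|:\ f\in\F,\ \|f\|_\infty\le r_k,\ n\|f\|_{2}^2\le kr_k^2\big\},
\]
where $R_n$ is the minimax risk of scalar regression over $\F$ and $r_k$ is the Rademacher average of $\G$ on $k$ points. The same formula covers Sobolev, $L^q$, uniform and pointwise losses. It requires no densities, no eigenbasis and no optimality of linear estimators. Each term comes from a rank-one submodel in which one of the two factors is known. We show that this is a general feature of operator norms by proving the same principle for linear operators in Gaussian noise, where four different norms may be involved.

Our approach draws on several earlier ideas. Hardest subproblems and moduli of continuity go back to \citet{donoho}, and convex duality is used in a related way by \citet{polyanskiy}. The two-term structure is a minimax counterpart of the inequality of \citet{chevet} for Gaussian matrices. Estimating each link of a chain separately, at a confidence level matched to the number of links, is the strategy of \citet{bartl} for uniform mean estimation. Our scalar estimator resembles the polyhedral estimate of \citet{juditsky}, and its analysis uses an exponential tilt in the spirit of \citet{eldan}. Our chains combine Maurey's empirical method \citep{pisier} with the observation of \citet{artstein} that coverings dualize well once convex hulls are allowed.

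\section{MODEL AND PRELIMINARIES}\label{sec:model}
\subsection{Problem Statement}
We observe $n\ge2$ independent pairs $(X_i,Y_i)\in\X\times\Y$. The law $\nu$ of $X_i$ is known, and $Y_i$ given $X_i=x$ has law $P_x$, where $P$ is an unknown Markov kernel. We write $Pg(x)=\int g\,dP_x$. Let $\G$ and $\F$ be sets of bounded measurable functions on $\Y$ and $\X$, respectively, and let $\|\cdot\|$ be a seminorm on a vector space containing $\F$. We take the oscillations of the functions in $\G$ to be uniformly bounded and not all zero, and rescale $\G$ and $\F$ together so that
\begin{equation}\label{eq:norm}
\sup\{|g(y)-g(y')|:\ g\in\G,\ y,y'\in\Y\}=2 .
\end{equation}

\begin{definition}
Let $\mathcal P$ be the set of Markov kernels with $Pg\in\F$ for all $g\in\G$. The minimax risk is
\[
\M_n=\inf_{\hat P}\sup_{P\in\mathcal P}\E\sup_{g\in\G}\|\hat Pg-Pg\| .
\]
\end{definition}
Estimators may be randomized and need not be linear in $g$, provided their loss is measurable. The estimator we construct is itself a Markov kernel in $\mathcal P$.

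For a signed measure $\sigma$, or any other linear functional, put $|\sigma|_\G=\sup_{g\in\G}|\sigma(g)|$. Then $|\mu-\mu'|_\G$ is the integral probability metric generated by $\G$. When $\|\cdot\|=\|\cdot\|_\infty$, our loss is the uniform error $\sup_x|\hat P_x-P_x|_\G$.

\begin{remark}[Proofs]
Section \ref{sec:outline} outlines the main argument. The appendices contain the complete proofs.
\end{remark}
\begin{remark}[Notation]
We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$ when $q<\infty$, and $\|\cdot\|_\infty$ for the supremum norm. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs. The symbols $C$, $\lesssim$ and $\asymp$ involve universal constants, except in Corollaries \ref{cor:lip} and \ref{cor:source}, where they may depend on the dimensions and exponents.
\end{remark}

\subsection{Mathematical Preliminaries}
We need one set of quantities for the input and one for the output. Let $\Theta$ be a symmetric convex set of measurable functions $\X\to[-1,1]$. In \emph{binary regression} we observe $n$ independent pairs $(X_i,Z_i)$ with $X_i\sim\nu$, $Z_i\in\{\pm1\}$ and $\E[Z_i|X_i]=\theta(X_i)$. Its minimax risk and modulus of continuity are
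\[
R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|,\qquad
\omega(\Theta,t)=\sup\{\|\theta\|:\ \theta\in\Theta,\ n\|\theta\|_2^2\le t\}.
\]
By convexity, $\omega(\Theta,ct)\le\sqrt c\,\omega(\Theta,t)$ for $c\ge1$. For the output, we use the worst-case Rademacher averages
\[
r_k=\sup_{y_1,y_1',\dots,y_k,y_k'\in\Y}\E\Big|\frac1k\sum_{j=1}^k\xi_j\,\frac{\delta_{y_j}-\delta_{y'_j}}2\Big|_\G .
\]
They control how accurately a distribution can be learned from $k$ samples.

\begin{lemma}\label{lem:r}
We have $1=r_1\ge r_2\ge\cdots$, and $\sqrt k\,r_k\le2\sqrt n\,r_n$ for $k\le n$. In particular, $r_n\ge1/(2\sqrt n)$.
\end{lemma}

\begin{definition}
Let $\F_1=\{f\in\F:\|f\|_\infty\le1\}$. The \emph{regression term} is $R_n=R(\F_1)$. The \emph{distribution term} is
\begin{equation}\label{eq:Omega}
\Omega_n=\max_{1\le k\le n}\sup\big\{\|f\|:\ f\in\F,\ \|f\|_\infty\le r_k,\ n\|f\|_2^2\le kr_k^2\big\}.
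\end{equation}
\end{definition}

\subsection{Assumptions}
\begin{assumption}\label{as:convex}
The class $\F$ is convex, symmetric, and closed under the addition of constants.
\end{assumption}
\begin{assumption}\label{as:compact}
The class $\F_1$ is totally bounded for $\|\cdot\|+\|\cdot\|_2$.
\end{assumption}
\begin{assumption}\label{as:N}
The space $\Y$ is covered by $N<\infty$ balls of radius $r_n$ in the pseudometric $|\delta_y-\delta_{y'}|_\G$.
\end{assumption}

\subsubsection{Discussion/Comparison of Assumptions}
Let $\G$ be the unit ball of the output RKHS $\mathcal H_L$, and let $\F$ be a ball in the interpolation space $\mathcal H_K^\beta$ of the input RKHS. By Lemma 3 of \citet{talwai}, the condition $P\G\subset\F$ is then their source condition. If $\|\cdot\|$ is the norm of $\mathcal H^\gamma_K$, our loss is their Sobolev operator norm, written for the adjoint. Adding the constants to $\F$ ensures that the model allows $X$ and $Y$ to be independent. Assumption \ref{as:compact} is qualitative and does not enter our bounds.

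Assumption \ref{as:N} enters only through $\sqrt{\log N}$. If $\Y\subset\R^m$ is bounded and the functions in $\G$ are uniformly H\"older, then $\log N$ is of order at most $m\log n$. Some dependence on $N$ is unavoidable.

\begin{lemma}\label{lem:N}
For every $n$, there is a problem satisfying Assumptions \ref{as:convex}--\ref{as:N} with $\log N\lesssim n$ and $R_n+\Omega_n\lesssim n^{-1/4}$, but $\M_n\ge1/4$.
\end{lemma}

\subsubsection{Example: Mixtures of Two Distributions}
For distributions $\mu_\pm$ on $\Y$ and a function $\theta:\X\to[-1,1]$, consider
\begin{equation}\label{eq:mix}
P_x=\frac{1+\theta(x)}2\mu_++\frac{1-\theta(x)}2\mu_- .
\end{equation}
With $\sigma=(\mu_+-\mu_-)/2$ we have $Pg=\sigma(g)\theta+\text{constant}$, so $P$ has rank one modulo constants. If $\mu_\pm$ are known point masses, learning $P$ is binary regression, which costs $R_n$.

Suppose instead that $\theta$ is a known bump covering about $k$ of the inputs, and that $\sigma$ is unknown. Only $k$ observations carry information about $\sigma$, so a signal with $|\sigma|_\G\asymp r_k$ can remain hidden. The source condition permits this signal when $f=r_k\theta$ belongs to $\F$, and the resulting error is $\|f\|$. This is the origin of $\Omega_n$.

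\section{TECHNICAL CONTRIBUTIONS}
Our main result says that these two obstructions are the only ones.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:convex}--\ref{as:N},
\[
\max\Big\{R_n,\frac{\Omega_n}{200}\Big\}\ \le\ \M_n\ \le\ C\log n\,\Big(R_n\log n+\Omega_n\sqrt{\log(nN)}\Big).
\]
The lower bound already holds over kernels of the form \eqref{eq:mix}, with $\mu_\pm$ known for the first term and $\theta$ known for the second.
\end{theorem}

If $\G$ is an RKHS ball, then $r_k\le k^{-1/2}$, and $\Omega_n\le\omega(\F_1,1)\lesssim R_n$ by Le Cam's two-point bound. This is consistent with the scalar exponents of \citet{talwai}. If instead $r_n$ is polynomially larger than $n^{-1/2}$, the scalar rate already fails when $\F$ consists of the constants. The theorem is aimed at this second regime. In $L^2$, the two difficulties simply add.

\begin{corollary}\label{cor:L2}
If $\|\cdot\|=\|\cdot\|_2$, then $r_n\le\Omega_n\le2r_n$. Hence $\M_n$ equals $R_n+r_n$ up to the logarithmic factors of Theorem \ref{thm:main}.
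\end{corollary}

In stronger norms they interact. For the next two results, let $\nu$ be uniform on the torus $\X=\T^d$ and let $\Y=\T^m$. Let $H^s$ be the Sobolev space of order $s>d/2$, normed so that $\|1\|_{H^s}=1$, and put $s_0=s-d/2$.

\begin{corollary}\label{cor:lip}
Let $m\ge3$, let $\G$ be the ball of Lipschitz functions satisfying \eqref{eq:norm}, and let $\F$ be the unit ball of $H^s$ plus the constants. Then $\M_n$ equals $R_n+\Omega_n$ up to a factor $C\log^2n$, where
\[
\Omega_n\asymp
\begin{cases}
n^{-(s-\gamma)/(sm)}&\text{in }H^\gamma,\quad 0\le\gamma<s,\\
n^{-1/m}&\text{in }L^q,\quad 1\le q\le m,\\
n^{-(s_0+d/q)/(ms_0+d)}&\text{in }L^q,\quad m\le q\le\infty .
\end{cases}
\]
\end{corollary}
The rate changes when the exponent $q$ of the \emph{input} norm crosses the dimension $m$ of the \emph{output}. At that point the least favorable function changes from a constant to a single bump.

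Applying Theorem \ref{thm:main} one scale at a time, we can also handle test functions that are rougher than those in the source condition. The next model is the source condition of \citet{talwai} with $\mathcal H_L=H^\tau$ and $\mathcal H_K^\beta=H^s$.

\begin{corollary}\label{cor:source}
Let $m\ge2$ and $\tau>m/2$. Over all Markov kernels with $\|P\|_{H^\tau(\T^m)\to H^s(\T^d)}\le2$, the minimax risk for the uniform Wasserstein loss $\sup_xW_1(\hat P_x,P_x)$ is
\[
n^{-s_0/(ms_0+\tau d)}
\]
up to a power of $\log n$.
\end{corollary}

In Gaussian noise, the test classes in the source condition and in the loss can be completely unrelated. Suppose that we observe $A+\Gamma$, where $A$ is a $p\times q$ matrix and $\Gamma$ has independent standard normal entries. Let $\F\subset\R^p$ and $\cS,\G\subset\R^q$ be symmetric convex bodies, and let $\|\cdot\|$ be a norm on $\R^p$. The model is $\mathcal A=\{A:A\cS\subset\F\}$, and the loss is $\sup_{g\in\G}\|\hat Ag-Ag\|$. Other noise levels are obtained by rescaling $\F$.

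\begin{theorem}\label{thm:gauss}
Let $\Lambda\ge\max\{2,q\}$. Suppose that $\F$, $\cS$, $\G$ and the unit ball of $\|\cdot\|$ all lie between the Euclidean balls of radii $1/\Lambda$ and $\Lambda$. Let $\M$ be the minimax risk over $\mathcal A$. Let $\M^{(1)}$ be the supremum of the minimax risks over the submodels $\{\theta\sigma^\top\in\mathcal A\}$ in which either $\theta\in\R^p$ or $\sigma\in\R^q$ is fixed and known. Then
\[
\M^{(1)}\le\M\le C(\log\Lambda)^4\,\M^{(1)} .
\]
\end{theorem}

\begin{remark}
The Hilbert--Schmidt loss has no such property. For Euclidean balls and large $\F$, its minimax risk is of order $\sqrt{pq}$, while each of these submodels has risk at most $\sqrt{\max\{p,q\}}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:outline}
For the upper bound, we write the test functions as combinations of increments indexed by $k=1,2,4,\dots$. At level $k$ there are about $N^{4k}$ increments $b$, each of size $\|b\|_\infty\lesssim r_k$. Since $P$ is linear and $\F$ is convex, $Pb\in2\F$. Estimating $Pb$ is therefore a scalar regression problem with small noise, which must be solved with failure probability below $N^{-4k}$.

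\subsubsection{Bounding the Error of One Increment}
Splitting the sample into $t$ groups and aggregating would give failure probability $e^{-ct}$ at the price of replacing $n$ by $n/t$. This is too costly for our purposes. The next result shows that confidence costs only an additive two-point modulus. Such terms are known to be necessary for minimax quantiles \citep{ma}.

\begin{theorem}\label{thm:conf}
Let $\Theta$ be a symmetric convex set of measurable functions $\X\to[-1,1]$ that is totally bounded for $\|\cdot\|+\|\cdot\|_2$. Let $t\ge1$ and $J=\lceil\log_2n\rceil$. There is an estimator $\hat\theta$ with finitely many values such that
\[
\|\hat\theta-\theta\|\le48\big(J\,R(\Theta)+\omega(\Theta,t)\big)
\]
with probability at least $1-e^{-t}$, whenever $(X_i,Z_i)_{i\le n}$ are i.i.d.\ with $X_i\sim\nu$, $|Z_i|\le1$, and $\E[Z_i|X_i]=\theta(X_i)$ for some $\theta\in\Theta$.

The same bound holds in the following Gaussian setting. The set $\Theta\subset\R^p$ is symmetric and convex, the Euclidean norm satisfies $|\theta|^2\le n$ on $\Theta$, and the observation is $\mathcal N(\theta,vI)$ with $v\le1$. Here $R(\Theta)$ is the minimax risk for $v=1$, and $\omega(\Theta,t)$ is defined by the constraint $|\theta|^2\le t$.
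\end{theorem}

\subsubsection{Bounding the Number of Increments}
The error $\|(\hat P-P)g\|$ is convex in $g$. It is therefore enough to approximate $\G$ by a polytope with few vertices. We obtain such polytopes from coverings of a set of measures.

\begin{lemma}\label{lem:poly}
Let $\Sigma$ be a convex set of linear functionals that are bounded on $\G$. Suppose that $\Sigma$ is covered by $M$ balls of radius $\epsilon>0$ for $|\cdot|_\G$. Then there is $\G'\subset\G$ with at most $M$ elements such that every $g\in\G$ admits $g'\in\conv\G'$ with $\sup_{\sigma\in\Sigma}\sigma(g-g')\le3\epsilon$.
\end{lemma}

Empirical measures on $k$ points provide coverings of radius of order $r_k$. The upper bound then follows by summing Theorem \ref{thm:conf} over the levels. For the lower bound, we hide random signs in the mixture \eqref{eq:mix}. Appendix \ref{app:main} gives both arguments in full.

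\section{DISCUSSION}
When both the source condition and the loss are operator norms, learning a conditional distribution reduces to two classical tasks. One is a single scalar regression. The other is to learn one distribution from the observations that fall under a known bump. Theorem \ref{thm:main} turns this reduction into a formula from which rates can be read off by interpolation inequalities.

Our results have several limitations. The bounds match only up to logarithms, and we do not know the best powers. For $\log N$, Lemma \ref{lem:N} and Theorem \ref{thm:main} place the exponent between $1/4$ and $1/2$. Classes with $N=\infty$, such as indicators of half-lines, are covered only after the response is discretized. Our estimator uses $\nu$ and $\F$, and is not computationally efficient. Finally, we do not treat the averaged loss $\int|\hat P_x-P_x|_\G\,d\nu(x)$, in which the test function may change with $x$.

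\appendix
\section{Proofs for Section \ref{sec:model}}
Throughout the appendices we use three standard facts.
\begin{itemize}
\item \emph{Information bound.} The mutual information between a parameter and the data is at most the average Kullback--Leibler divergence of the law of the data from any fixed law. In binary regression, the divergence from the law with $\theta=0$ is at most $n\|\theta\|_2^2$.
\item \emph{Fano's inequality.} Suppose that $M\ge3$ parameters are pairwise at distance at least $2\epsilon$ in the loss, and that their laws have divergence at most $\kappa$ from a fixed law. Then the minimax risk is at least $\epsilon\big(1-(\kappa+\log2)/\log M\big)$.
\item \emph{Khinchin--Kahane inequality} \citep{latala}. For any seminorm, $\E\|\sum_j\xi_jv_j\|^2\le2(\E\|\sum_j\xi_jv_j\|)^2$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:r}]
The identity $r_1=1$ is \eqref{eq:norm}. An average of $k+1$ terms is the mean of its leave-one-out averages, so $r_{k+1}\le r_k$.

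Given $k$ pairs $(y_j,y_j')$, repeat each of them $l=\lfloor n/k\rfloor$ times, and complete the list to length $n$ with pairs of equal points. A sum of $l$ signs is symmetric and has mean absolute value at least $\sqrt{l/2}$. Applying Jensen's inequality to these absolute values gives $nr_n\ge\sqrt{l/2}\,kr_k$. Since $l\ge n/(2k)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:N}]
Let $\epsilon=n^{-1/4}$ and $D=2^{4n}$, and let $\mathcal C\subset\{\pm1\}^D$ be the set of rows of a Hadamard matrix. Let $\Y$ be the disjoint union of $\mathcal C$ and $\{1,\dots,D\}\times\{\pm1\}$, so that $N\le3D$. The class $\G$ consists of the functions $g_c$, $c\in\mathcal C$, defined by
\[
g_c(c')=\mathbf 1\{c=c'\},\qquad g_c(j,z)=\epsilon zc_j .
\]
Let $\X=\{0,1,2\}$ with $\nu$ uniform on $\{1,2\}$, and let $f_0=(1,\epsilon,-\epsilon)$. Put $\F=\{af_0+b:|a|\le1,\ b\in\R\}$ and $\|af_0+b\|=|a|$. The normalization \eqref{eq:norm} rescales both classes by a factor in $[1,2]$, which only affects the constants in the upper bounds below.

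Since $f(1)-f(2)=2\epsilon a$, we have $R_n\lesssim1/(\epsilon\sqrt n)$. Bounding a maximum over $\mathcal C$ by a Euclidean norm gives $r_k\lesssim\epsilon+k^{-1/2}$. A function $af_0+b$ that is feasible in \eqref{eq:Omega} satisfies $|a|\le2r_k$ and $\epsilon|a|\sqrt n\le\sqrt k\,r_k$. Using the first inequality for $k>\epsilon^{-2}$ and the second otherwise, we get $\Omega_n\lesssim n^{-1/4}$.

For $c\in\mathcal C$, let $P^c_0=\delta_c$, and let $P_1^c$ and $P_2^c$ be uniform on $\{(j,c_j)\}_j$ and $\{(j,-c_j)\}_j$, respectively. By orthogonality, $P^cg_{c'}=\mathbf 1\{c=c'\}f_0$. These $D$ kernels therefore lie in $\mathcal P$ and are pairwise at distance $1$. The data have divergence $n\log2$ from the law under which the $Y_i$ are uniform on $\{1,\dots,D\}\times\{\pm1\}$ and independent of the $X_i$. Fano's inequality gives $\M_n\ge\frac12(1-\frac{n+1}{4n})\ge\frac14$.
\end{proof}

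\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:poly}]
For each center $c$ of the covering, choose $g_c\in\G$ with $c(g_c)\ge\sup_{g\in\G}c(g)-\epsilon$. Let $\G'$ be the set of these functions, and fix $g\in\G$. If $|\sigma-c|_\G\le\epsilon$, then
\[
\sigma(g)\le c(g)+\epsilon\le c(g_c)+2\epsilon\le\sigma(g_c)+3\epsilon .
\]
Thus $\sup_{\sigma\in\Sigma}\min_{g'\in\conv\G'}\sigma(g-g')\le3\epsilon$. The objective is affine in $\sigma$ and in the weights of $g'$, which range over a compact simplex. The minimax theorem allows us to exchange the supremum and the minimum.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $k$ range over $1,2,4,\dots,k_*$, where $k_*$ is the largest power of two not exceeding $n$.

\emph{Step 1: the increments.} Let $\Sigma$ be the set of measures $(\mu-\mu')/2$, where $\mu$ and $\mu'$ are finitely supported distributions on $\Y$. This set is convex, and $\sup_{\sigma\in\Sigma}\sigma(b)$ is half the oscillation of $b$. Given $\sigma=(\mu-\mu')/2$, draw $k$ independent pairs $(y_j,y_j')$ from $\mu\otimes\mu'$. By symmetrization,
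\[
\E\Big|\frac1k\sum_{j=1}^k\frac{\delta_{y_j}-\delta_{y_j'}}2-\sigma\Big|_\G\le2r_k .
\]
Fix a realization that satisfies this bound, and move its points to the centers given by Assumption \ref{as:N}. This changes the measure by at most $r_n\le r_k$. Hence $\Sigma$ is covered by $N^{2k}$ balls of radius $3r_k$.

Lemma \ref{lem:poly} provides $\G_k\subset\G$, with at most $N^{2k}$ elements, such that every $g\in\G$ can be written as
\begin{equation}\label{eq:inc}
g=g'+b+\text{constant},\qquad g'\in\conv\G_k,\qquad\|b\|_\infty\le9r_k .
\end{equation}
By Assumption \ref{as:convex}, $Pb\in2\F$ for all $P\in\mathcal P$. For $k<k_*$, let $\mathcal B_k$ contain one such $b$ for each $g\in\G_{2k}$. We also add to $\mathcal B_1$ the elements of $\G_1$, shifted by constants so that they are bounded by $1$. Then $\mathcal B_k$ has at most $2N^{4k}$ elements.

\emph{Step 2: estimating the increments.} Let $\Theta_k=\{\theta:r_k\theta\in\F,\ \|\theta\|_\infty\le1\}$. This set is totally bounded, because $r_k\Theta_k\subset\F_1$. Multiplying a binary response by an independent sign of mean $r_k$ changes its regression function from $\theta$ to $r_k\theta$. This observation and \eqref{eq:Omega} give
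\[
r_kR(\Theta_k)\le R_n,\qquad r_k\,\omega(\Theta_k,k)\le\Omega_n .
\]
For $b\in\mathcal B_k$, the responses $b(Y_i)/(9r_k)$ are bounded by $1$, and their regression function lies in $\Theta_k$. We apply Theorem \ref{thm:conf} with $t=4k\log(nN)$ and multiply the result by $9r_k$. This gives an estimator $\hat f_b$ such that
\[
\|\hat f_b-Pb\|\le\eta:=432\big(JR_n+2\sqrt{\log(nN)}\,\Omega_n\big)
\]
except with probability $(nN)^{-4k}$. By a union bound, all these inequalities hold on an event $\mathcal E$ of probability at least $1-\sum_k2n^{-4k}\ge1-1/n$.

\emph{Step 3: assembling a kernel.} Let $\hat P$ be an element of $\mathcal P$ with $\|\hat Pb-\hat f_b\|\le\eta$ for all $b\in\bigcup_k\mathcal B_k$. If there is none, let $\hat P$ be a fixed kernel that does not depend on $x$. The family $(\hat f_b)$ takes finitely many values, so this choice is measurable.

The seminorm $\Delta(g)=\|(\hat P-P)g\|$ vanishes on constants. On $\mathcal E$ the true kernel is feasible, so $\Delta\le2\eta$ on every $\mathcal B_k$. By \eqref{eq:inc} and convexity,
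\[
\max_{\G_1}\Delta\le2\eta,\qquad\max_{\G_{2k}}\Delta\le\max_{\G_k}\Delta+2\eta\quad(k<k_*).
\]
Now take any $g\in\G$ and apply \eqref{eq:inc} with $k=k_*>n/2$. Since $(9/13)^2<1/2$, both $Pb/13$ and $\hat Pb/13$ are feasible in \eqref{eq:Omega}. Hence $\Delta(b)\le26\Omega_n$, and on $\mathcal E$ we obtain
\[
\sup_\G\Delta\le2\eta(1+\log_2n)+26\Omega_n .
\]
Finally, if $f\in\F_1$, then $f/\sqrt n$ is feasible in \eqref{eq:Omega} with $k=1$. After centering each $g$, this shows that $\sup_\G\Delta\le2\sqrt n\,\Omega_n$ always holds. The complement of $\mathcal E$ thus contributes at most $2\Omega_n$ to the risk.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{The regression term.} In \eqref{eq:mix}, take $\mu_+=\delta_y$, $\mu_-=\delta_{y'}$ and $\theta\in\F_1$. Since $|\sigma|_\G\le1$, these kernels belong to $\mathcal P$, and the experiment is binary regression. An estimator of $Pg$ yields an estimator of $\theta$, whose error is larger by the factor $1/|\sigma(g)|$. By \eqref{eq:norm}, we can choose $y$, $y'$ and $g$ with $|\sigma(g)|$ arbitrarily close to $1$. Hence $\M_n\ge R_n$.

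\emph{The distribution term.} Let $k$ and $f$ be feasible in \eqref{eq:Omega}. Choose pairs $(y_j,y_j')_{j\le k}$ such that
\[
\sigma_\xi=\frac1k\sum_{j=1}^k\xi_j\frac{\delta_{y_j}-\delta_{y_j'}}2
\qquad\text{satisfies}\qquad a:=\E|\sigma_\xi|_\G\ge\frac{r_k}2 .
\]
Put $\theta=f/(32a)$, so that $\|\theta\|_\infty\le1/16$ and $n\|\theta\|_2^2\le k/256$.

We define a kernel $P^\xi$ as follows. Given $x$, draw a uniform index $j$ and a sign $Z$ of mean $\xi_j\theta(x)$. Return $y_j$ if $Z=1$ and $y_j'$ otherwise. This kernel has the form \eqref{eq:mix}, and $P^\xi g=\sigma_\xi(g)\theta+c_g$ with $c_g$ independent of $\xi$. Thus $P^\xi\in\mathcal P$ whenever $\xi$ belongs to the nonempty set $\Xi=\{\xi:|\sigma_\xi|_\G\le32a\}$. The distance between $P^\xi$ and $P^{\xi'}$ in the loss is $\|\theta\|\,|\sigma_\xi-\sigma_{\xi'}|_\G$.

Consider an estimator with maximal risk $\rho$ over these kernels, and let $\hat\xi\in\Xi$ index a closest one. Draw $\xi$ uniformly from $\{\pm1\}^k$. When $\xi\notin\Xi$, we have $|\sigma_{\hat\xi}-\sigma_\xi|_\G\le2|\sigma_\xi|_\G\le|\sigma_\xi|_\G^2/(16a)$. The triangle inequality on $\Xi$ and the Khinchin--Kahane inequality off $\Xi$ give
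\begin{equation}\label{eq:lb}
\|\theta\|\,\E|\sigma_{\hat\xi}-\sigma_\xi|_\G\le2\rho+\|\theta\|\,a/8 .
\end{equation}

To bound the left side from below, reveal the index and the sign behind every observation. The posterior of $\xi$ is then a product measure, say with means $m_1,\dots,m_k$. By Pinsker's inequality and the information bound,
\[
\tfrac12\sum_j\E m_j^2\le n\|\theta\|_2^2\le k/256 .
\]
Let $\xi'$ be a conditionally independent draw from the posterior, and put $\chi_j=\mathbf 1\{\xi_j\ne\xi_j'\}$. By symmetry in $j$, all the $\chi_j$ have the same mean $(1-\E m_1^2)/2\ge0.49$. Given the data, the differences $\xi_j-\xi'_j$ are independent and symmetric. Hence $\xi-\xi'$ has the law of $(2\tilde\xi_j\chi_j)_j$, where the $\tilde\xi_j$ are fresh signs. Jensen's inequality in $\chi$ gives $\E|\sigma_\xi-\sigma_{\xi'}|_\G\ge0.98a$.

The pairs $(\hat\xi,\xi)$ and $(\hat\xi,\xi')$ have the same law, so $\E|\sigma_{\hat\xi}-\sigma_\xi|_\G\ge0.49a$. With \eqref{eq:lb}, this yields $\rho\ge0.18\,a\|\theta\|\ge\|f\|/200$.
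\end{proof}

\section{Concentration Bounds}
\begin{proof}[Proof of Theorem \ref{thm:conf}]
We treat both settings together. In the sampling setting, put $\langle h,\theta\rangle=n\int h\theta\,d\nu$ and $\ell(h)=\sum_ih(X_i)Z_i$, and call $h$ \emph{admissible} if $\|h\|_\infty\le1$. In the Gaussian setting, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\ell(h)$ is the inner product of $h$ with the observation, and every $h$ is admissible. Write $|h|^2=\langle h,h\rangle$. In both settings $|\theta|^2\le n$ on $\Theta$, and every admissible $h$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\big(\ell(h)-\langle h,\theta\rangle\big)\le\exp\big(\tfrac34|h|^2\big).
\end{equation}
In the sampling setting this follows from $e^u\le1+u+\frac34u^2$ for $|u|\le1$. The \emph{reference experiment} is the one that defines $R=R(\Theta)$. In it, the law of the data under $\theta$ has divergence at most $|\theta|^2$ from the law under $0$.

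Write $\omega=\omega(\Theta,t)$. Rescaling $\theta$ by $1+|\theta|$ shows that
\begin{equation}\label{eq:scale}
\|\theta\|\le(1+|\theta|)\,\omega\qquad(\theta\in\Theta).
\end{equation}
In particular we may assume $\omega>0$. Put $\rho=16(JR+\omega)$. Choose a finite set $\mathcal Q\subset\Theta$ such that every $\theta\in\Theta$ has some $\bar\theta\in\mathcal Q$ with $\|\theta-\bar\theta\|\le\rho$ and $|\theta-\bar\theta|\le1$. Let
\[
T=\{(\theta_1-\theta_2)/2:\ \theta_1,\theta_2\in\mathcal Q,\ \|\theta_1-\theta_2\|\ge2\rho\}\subset\Theta .
\]
If $T$ is empty, any element of $\mathcal Q$ is a valid estimator. Otherwise we use the following claim.

\medskip\noindent\textbf{Claim.} \emph{For every random variable $W$ with values in $T$, there is an admissible $h$ with $\E\exp(\langle h,W\rangle-|h|^2)>e^{t+2}$.}
\medskip

\emph{Step 1: the claim implies the theorem.} The distributions on $T$ form a compact simplex, so finitely many $h$ suffice in the claim. By von Neumann's minimax theorem, there is a probability vector $\lambda$ on these $h$ such that
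\begin{equation}\label{eq:cover}
\sum_h\lambda_h\exp\big(\langle h,w\rangle-|h|^2\big)\ge e^{t+2}\qquad\text{for all }w\in T .
\end{equation}
Let $\hat\theta$ minimize, over $\theta'\in\mathcal Q$, the function
\[
\Phi(\theta')=\sum_h\lambda_he^{-|h|^2}\cosh\big(\ell(h)-\langle h,\theta'\rangle\big).
\]
We have $|\langle h,\theta-\bar\theta\rangle|\le\frac14|h|^2+1$. Applying \eqref{eq:mgf} to $\pm h$ therefore gives $\E\Phi(\bar\theta)\le e$. By Markov's inequality, $\Phi(\hat\theta)\le\Phi(\bar\theta)\le e^{t+1}$ with probability at least $1-e^{-t}$.

On this event, take $w=(\hat\theta-\bar\theta)/2$. Since $e^{(u-v)/2}\le\cosh u+\cosh v$, the sum in \eqref{eq:cover} is at most $\Phi(\bar\theta)+\Phi(\hat\theta)\le2e^{t+1}<e^{t+2}$. Hence $w\notin T$, and so $\|\hat\theta-\theta\|\le3\rho$, as required.

\emph{Step 2: tilting a counterexample.} Suppose that the claim fails for $W$, and let $\psi(h)=\log\E e^{\langle h,W\rangle}$. Then
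\begin{equation}\label{eq:psi}
\psi(h)\le|h|^2+3t
\end{equation}
for all admissible $h$. In the sampling setting this extends to all $h\in L^2(\nu)$. Indeed, put $h_2=h\mathbf 1\{h^2>1\}$. Then $h-h_2$ is admissible and orthogonal to $h_2$, and $\langle h_2,W\rangle\le|h_2|^2$ because $\|W\|_\infty\le1$.

The function $\psi$ depends only on the projection of $h$ onto the span of $T$. By \eqref{eq:psi}, $\psi(h)-2|h|^2$ therefore attains its maximum at some $h_*$. Comparison with $h=0$ shows that $|h_*|^2\le3t$. Let $\E_*$ denote expectation after tilting the law of $W$ by $e^{\langle h_*,W\rangle}$, and put $u=\E_*W\in\Theta$. The first-order condition is $\langle h,u\rangle=4\langle h,h_*\rangle$ for all $h$. Consequently $|u|^2\le48t$, which gives $\|u\|\le7\omega$. Since the maximum is global,
\[
\log\E_*e^{\langle h,W-u\rangle}=\psi(h_*+h)-\psi(h_*)-4\langle h,h_*\rangle\le2|h|^2 .
\]
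Under the tilted law, $V_0=(W-u)/4$ thus takes finitely many values in $\Theta$ and satisfies the case $j=0$ of
\begin{equation}\label{eq:sg}
\E e^{\langle h,V_j\rangle}\le e^{|h|^2/8}\qquad\text{for all }h .
\end{equation}

\emph{Step 3: iterating posterior means.} Given $V_j$, generate data from the reference experiment with parameter $V_j$, and let $V_{j+1}$ be the posterior mean of $V_j$. All these variables lie in the convex hull of the values of $V_0$, which is a polytope contained in $\Theta$. By Jensen's inequality, they all satisfy \eqref{eq:sg}.

For any estimator $\tilde\theta$, Jensen's inequality also gives $\E\|\tilde\theta-V_{j+1}\|\le\E\|\tilde\theta-V_j\|$. Therefore
\[
\E\|V_j-V_{j+1}\|\le2R .
\]
Next, we apply the Donsker--Varadhan inequality together with \eqref{eq:sg}. The divergence of the posterior from the law of $V_j$ is at least
\[
\sup_h\big\{\langle h,V_{j+1}\rangle-|h|^2/8\big\}=2|V_{j+1}|^2 .
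\]
The expectation of this divergence is the mutual information between $V_j$ and the data, which is at most $\E|V_j|^2$. Thus $\E|V_{j+1}|^2\le\frac12\E|V_j|^2$, and so $\E|V_J|^2\le2^{-J}n\le1$.

By \eqref{eq:scale}, $\E\|V_J\|\le2\omega$, and therefore $\E\|V_0\|\le2JR+2\omega$. Every element of $T$ has seminorm at least $\rho$, so
\[
\rho\le\E_*\|W\|\le\|u\|+4\E\|V_0\|\le8JR+15\omega<\rho .
\]
This contradiction proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}
Only the upper bound needs proof. Let $B$ be the Euclidean unit ball of $\R^q$, and put $I_0=\lceil\log_2\Lambda\rceil$ and $I=2I_0+1$. For integers $|j|\le I_0$, define
\[
\Theta_j=2^j\F,\qquad\Sigma_j=\{\sigma\in B:|\sigma|_\cS\le2^{-j}\},\qquad K_j(b)=\sup_{\sigma\in\Sigma_j}\sigma^\top b .
\]
Then $\theta\sigma^\top\in\mathcal A$ for all $\theta\in\Theta_j$ and $\sigma\in\Sigma_j$. Let $e_j(k)>0$ be the least radius of a covering of $\Sigma_j$ by $2^k$ balls for $|\cdot|_\G$. It is nonincreasing in both $j$ and $k$. By considering the segments $[-\sigma,\sigma]$, we see that $e_j(0)=\max_{\sigma\in\Sigma_j}|\sigma|_\G\le2e_j(1)$.

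\emph{Step 1: the rank-one submodels.} We show that
\begin{equation}\label{eq:one}
e_j(0)R(\Theta_j)\le\M^{(1)},\qquad e_j(k)\,\omega(\Theta_j,k)\lesssim\M^{(1)}\quad(k\ge1).
\end{equation}
For the first inequality, fix $\sigma\in\Sigma_j$ and $g\in\G$ with $\sigma^\top g=e_j(0)$. Given $z\sim\mathcal N(\theta,I_p)$ and an independent copy $\Gamma'$ of $\Gamma$, the matrix $z\sigma^\top+\Gamma'(I_q-\sigma\sigma^\top)^{1/2}$ has the law of $\theta\sigma^\top+\Gamma$. An estimator $\hat A$ then yields the estimator $\hat Ag/e_j(0)$ of $\theta$.

For the second inequality, fix $\theta\in\Theta_j$ with $|\theta|^2\le k$. A maximal $e_j(k)/2$-separated subset of $\Sigma_j$ has at least $2^k+1$ elements $\sigma$. The matrices $\theta\sigma^\top/4$ give laws with divergence at most $k/32$ from the law of $\Gamma$. Fano's inequality then gives $\M^{(1)}\ge0.3\|\theta\|e_j(k)/16$.

Taking $j=0$ and $k=1$ in \eqref{eq:one} also shows that $\M^{(1)}\gtrsim\Lambda^{-4}$.

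\emph{Step 2: splitting a test vector.} Suppose that $K_j(b)\le\epsilon_j$ for all $j$, where $\epsilon_j>0$ is nonincreasing. The polar of $\Sigma_j$ is $\conv(B\cup2^j\cS)$. Hence there are $s_j\in2^j\epsilon_j\cS$ with $|b-s_j|\le\epsilon_j$. Since $2^{-I_0}\cS\subset B\subset2^{I_0}\cS$, we can take $s_{-I_0}=0$ and $s_{I_0}=b$. The \emph{pieces} $b_j=s_{j+1}-s_j$ then satisfy
\[
b=\sum_{j<I_0}b_j,\qquad|b_j|\le2\epsilon_j,\qquad b_j\in3\cdot2^j\epsilon_j\cS .
\]
In particular, $(A+\Gamma)b_j/(3\epsilon_j)$ is an observation of an element of $\Theta_j$ in Gaussian noise of variance at most $1$.

\emph{Step 3: chaining.} The Minkowski sum of the $I$ sets $\Sigma_j/e_j(k)$ is convex, and it is covered by $2^{kI}$ balls of radius $I$. By Lemma \ref{lem:poly}, there is $\G_k\subset\G$ with at most $2^{kI}$ elements such that each $g\in\G$ has the form
\begin{equation}\label{eq:incg}
g=g'+b,\qquad g'\in\conv\G_k,\qquad K_j(b)\le3Ie_j(k)\ \text{ for all }j .
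\end{equation}
The volume bound for coverings of $B$ gives a power of two $k_*$, with $2\le k_*\lesssim\Lambda\log\Lambda$, such that $e_{-I_0}(k_*)\le\Lambda^{-8}$. For each power of two $k<k_*$, take one increment $b$ for every $g\in\G_{2k}$. Include the elements of $\G_1$ among the increments at level $k=1$. They satisfy the bound in \eqref{eq:incg} because $e_j(0)\le2e_j(1)$.

Split each increment as in Step 2, with $\epsilon_j=3Ie_j(k)$. Level $k$ has at most $2I\cdot2^{2kI}$ pieces. Estimate each $Ab_j$ by Theorem \ref{thm:conf}, with $n=\lceil4\Lambda^4\rceil$ and $t=Ck\log\Lambda$. If $C$ is large enough, then with probability at least $1-\Lambda^{-8}$ every piece is estimated with error at most
\[
C'Ie_j(k)\Big(R(\Theta_j)\log\Lambda+\omega(\Theta_j,k)\sqrt{\log\Lambda}\Big)\lesssim(\log\Lambda)^2\,\M^{(1)},
\]
where we used \eqref{eq:one}.

Let $\hat A\in\mathcal A$ agree with all these estimates to within their error bounds, and let $\hat A=0$ if no such matrix exists. We sum over $j$ and $k$ as in Appendix \ref{app:main}. Each index takes $O(\log\Lambda)$ values, so on the event above
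\[
\max_{g\in\G_{k_*}}\|(\hat A-A)g\|\lesssim(\log\Lambda)^4\,\M^{(1)} .
\]

It remains to bound the last increment and the failure event. Every $A\in\mathcal A$ satisfies $\|Ab\|\le\Lambda^3|b|$. At level $k_*$, the increment in \eqref{eq:incg} has $|b|=K_{-I_0}(b)\le3I\Lambda^{-8}$, so it contributes $O(\Lambda^{-4})$ to the loss. The loss never exceeds $2\Lambda^4$, so the failure event contributes $O(\Lambda^{-4})$ to the risk. Both contributions are $O(\M^{(1)})$ by Step 1. \qed

\section{Auxiliary Results}
\begin{proof}[Proof of Corollary \ref{cor:L2}]
The constant function $r_n$ is feasible in \eqref{eq:Omega} with $k=n$. By Lemma \ref{lem:r}, every feasible $f$ has $\|f\|_2\le r_k\sqrt{k/n}\le2r_n$.
\end{proof}

The remaining proofs use the Gagliardo--Nirenberg inequality
\begin{equation}\label{eq:gn}
\|f\|_\infty\lesssim\|f\|_2^{s_0/s}\|f\|_{H^s}^{d/(2s)} .
\end{equation}
They also use rescalings $\phi_w$ of a fixed smooth bump of height $1$ to width $w\le1$. These satisfy $\|\phi_w\|_{H^s}\lesssim w^{-s_0}$ and $\|\phi_w\|_q\asymp w^{d/q}$. Below, $c>0$ is a sufficiently small constant.

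\begin{proof}[Proof of Corollary \ref{cor:lip}]
Here $\log N\lesssim\log n$ and $r_k\asymp k^{-1/m}$. The upper bound on $r_k$ follows from Dudley's entropy integral, and the lower bound from $2k$ points at mutual distance at least $ck^{-1/m}$.

Let $f\ne0$ be feasible for $k$, and put $a=\|f\|_\infty$. Then $\|f\|_{H^s}\lesssim1$ and $\|f\|_2\le2r_n$, so interpolation gives the upper bound in $H^\gamma$. Moreover $k\lesssim a^{-m}$, and hence $n\|f\|_2^2\lesssim k^{1-2/m}\lesssim a^{2-m}$. For finite $q\ge m$, this implies
\[
\|f\|_q^q\le a^{q-2}\|f\|_2^2\lesssim a^{q-m}/n .
\]
Together with \eqref{eq:gn}, it also implies $a^{2+d/s_0}\lesssim a^{2-m}/n$, that is, $a\lesssim n^{-s_0/(ms_0+d)}$. These two estimates prove the upper bound for $m\le q\le\infty$. Smaller $q$ follow from $q=m$.

For the lower bounds, take $k=n$ and $f=r_n$ when $q\le m$. In $H^\gamma$, take $k=n$ and $f=cr_n\cos(2\pi Mx_1)$ with an integer $M\asymp n^{1/(sm)}$. When $q\ge m$, take $w=n^{-1/(ms_0+d)}$, $k=\lceil nw^d\rceil$ and $f=cw^{s_0}\phi_w$.
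\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
\emph{Upper bound.} For $0\le j\le\log_2n$, let $\G^j$ be the set of real trigonometric polynomials on $\T^m$ that are bounded by $1$ and have degree at most $2^j$ in each variable. Every kernel in the model maps $\G^j$ into the ball of $H^s$ of radius $\kappa=C2^{j\tau}$. We apply Theorem \ref{thm:main} to $\G^j$ and this ball plus the constants. Functions in $\G^j$ are $O(2^j)$-Lipschitz, so $\log N\lesssim\log n$.

The class $\G^j$ lies in a space of dimension $D\lesssim2^{jm}$. Projecting the signs onto a subspace of $\R^k$ of dimension at most $D$ shows that $kr_k^2\le D$. By \eqref{eq:gn},
\[
\Omega_n\lesssim\min\big\{1,\ \kappa^{d/(2s)}(D/n)^{s_0/(2s)}\big\}.
\]
To bound $R_n$, use the empirical Fourier projection onto frequencies at most $M=(\kappa^2n)^{1/(2s)}$. Its uniform bias is $O(\kappa M^{-s_0})$. If $M^d\le n$, Bernstein's inequality on a grid bounds its expected uniform stochastic error by $O(\sqrt{M^d/n}\,\log n)$. If $M^d>n$, we use the zero estimator. In both cases,
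\[
R_n\lesssim\log n\cdot\min\big\{1,\ \kappa^{d/(2s)}n^{-s_0/(2s)}\big\}.
\]

By Jackson's theorem, every $1$-Lipschitz function is within $O(1/n)$ of a constant plus $C\sum_j2^{-j}g_j$, with $g_j\in\G^j$. Adding the corresponding estimates gives a risk of order at most
\[
\frac1n+\log^3n\sum_{j}2^{-j}\min\Big\{1,\ \big(2^{j(ms_0+\tau d)}n^{-s_0}\big)^{1/(2s)}\Big\}.
\]
Since $ms_0+\tau d>ms\ge2s$, the sum is $O(n^{-s_0/(ms_0+\tau d)})$. The combined estimator takes finitely many values. Replacing each value by a nearly closest kernel in the model at most doubles the loss, up to an additive $1/n$. By Kantorovich--Rubinstein duality, the resulting loss is $\sup_xW_1(\hat P_x,P_x)$.

\emph{Lower bound.} Take an integer $M\asymp n^{s_0/(ms_0+\tau d)}$ that exceeds a large constant. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^m$, bounded by $1$, and orthogonal to all polynomials of degree at most $\lceil\tau\rceil$. For signs $\xi_i$ indexed by $i\in\{0,\dots,M-1\}^m$, let $\sigma_\xi$ be the signed measure with density $\sum_i\xi_i\varphi(My-i)$. The vanishing moments give $|\sigma_\xi(g)|\lesssim M^{-\tau}\|g\|_{H^\tau}$.

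Put $\theta=c\phi_w$ with $w=M^{-\tau/s_0}$, and let $P_x^\xi$ be the uniform distribution plus $\theta(x)\sigma_\xi$. Since $\|\theta\|_{H^s}\lesssim cM^\tau$, these kernels belong to the model. The law of the data has divergence at most $n\|\theta\|_2^2\lesssim c^2M^m$ from the uniform law.

By the Varshamov--Gilbert bound, there are at least $2^{M^m/8}$ sign vectors that differ pairwise in at least $M^m/8$ places. For two of them, testing against the $O(1)$-Lipschitz function $M^{-1}\sum_i(\xi_i-\xi_i')\varphi(My-i)$ shows that $\sup_xW_1(P^\xi_x,P^{\xi'}_x)\gtrsim c/M$. Fano's inequality then gives a minimax risk of order at least $1/M$.
\end{proof}

\end{document}
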